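# The cost of storing random Boolean patterns in product unit neural networks with exponential weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Training experiments suggest that a product unit with $N$ inputs learns about $3N$ random Boolean patterns. We prove that a limit of linear order applies to every training method of moderate cost, although the unit can represent order $N\ln N$ patterns. The cost of a method is the number of bits it carries from one example to the next, summed over its ordered passes through the training set. For $J$ uniformly random patterns with random labels and large $N$, the least cost of storing them is $O(N\ln^2N)$ if $J\le N/2$. It is of exact order $J^2/\ln N$ if $C_0N\le J\le\frac18N\log_2N$, where $C_0$ is an absolute constant. As $J/N\to\infty$, a method of cost $o(J^2/\ln N)$ succeeds with probability at most $2^{-(1-o(1))J}$, which is the exponent of a blind guess. Hence back-propagation (BP) with finite word length needs exponentially many random restarts if each run stays within this cost. A companion result covers networks with a fixed number of product units, a bounded Lipschitz activation and bounded output weights. The exponents are never assumed to be bounded.

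*MSC:* 68T07; 68Q17; 68Q32

*Keywords:* Neural network; Product unit; Back-propagation algorithm; Storage capacity; Random restarts; Communication complexity

## 1. Introduction

Product unit neural networks with exponential weights (PUNNs) were introduced by Durbin and Rumelhart [7]. Their experiments indicated that one product unit with $N$ inputs learns about $3N$ random Boolean patterns, whereas a summation unit stores $2N$ [5]. The representational complexity of such networks was studied in [19]. Training them is difficult because of local minima, and genetic algorithms [15], particle swarms [14] and random restarts of back-propagation (BP) [16] have all been tried.

Zhang et al. [20] proved that BP with a small learning rate decreases the error of a PUNN and drives its gradient to zero, provided that the weights stay bounded. They offered this as support for combining BP with random search. Their theorem leaves open how much a run of BP can store, and how many restarts are needed when it fails.

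We study these questions for uniformly random Boolean inputs and runs of bounded cost. The cost, defined in Section 3, counts the bits carried through the training set and places no limit on computation. One product unit can store $J=\frac18N\log_2N$ random patterns. However, once $J/N$ exceeds an absolute constant, finding the weights requires cost of order $J^2/\ln N$, and this order is optimal up to that value of $J$. For large $J/N$ and much smaller cost, training improves on blind guessing only by a factor $e^{o(J)}$. The result covers BP with $b$-bit words for up to order $J^2/(Nb\ln N)$ iterations per run. It makes no claim about longer runs.

Two lines of earlier work are closest. The first rules out *stable* algorithms for perceptrons with binary weights [10,11]. In particular, Benedetti et al. [3] found an overlap gap for a periodic activation with binary weights and Gaussian inputs. Our methods need not be stable, and their weights are arbitrary real numbers.

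The second line proves memory lower bounds. These are known for learning parities from a stream [17], with consequences for gradient methods [1], and for linear prediction in one pass [6]. Here the labels hide no rule, and the same examples may be read many times. Counting the possible outputs of a method, as in [8], handles costs only up to order $J$. We are not aware of an earlier lower bound of larger order for storing random patterns in a product unit.

Our proof adapts two known ideas. Following Göös et al. [12], we examine the first moment at which a candidate solution becomes predictable on one part of the data. We bound the number of such candidates by an estimate in the spirit of Chang's lemma [4,13]. The estimate needed here concerns real frequencies on the Boolean cube, and it removes a factor $\ln N$ from the entropy of the weights.

Section 2 describes the network, and Section 3 defines the cost of training. The theorems are stated in Section 4 and applied to BP and global search in Section 5. Section 6 concludes, and Appendix A contains the proofs.

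## 2. Product unit neural networks with Boolean inputs

Let $\mathbf x\in\{-1,1\}^N$, $N\ge2$, where $x_1=-1$ is the bias input. Put $\sigma_i=(1-x_i)/2$. A product unit with exponents $\mathbf w\in\mathbb R^N$ has the complex output and the actual output

$$z(\mathbf w,\mathbf x)=\prod_{i=1}^Nx_i^{w_i}=e^{\mathrm i\pi\mathbf w\cdot\boldsymbol\sigma},\qquad f(\mathbf w,\mathbf x)=\cos(\pi\mathbf w\cdot\boldsymbol\sigma).\tag{1}$$

As in [20], a network with $M$ hidden product units and activation $g$ computes

$$y(\mathbf W,\mathbf x)=g\Big(\sum_{m=1}^Mw_{M+1,m}f(\mathbf w_m,\mathbf x)-w_{M+1,0}\Big).\tag{2}$$

Here $\mathbf W$ collects the exponents $\mathbf w_1,\dots,\mathbf w_M$ and the output weights $\mathbf w_{M+1}\in\mathbb R^{M+1}$.

Let $\{\mathbf x^j,O^j\}_{j=1}^J$ be a training set with labels $O^j\in\{-1,1\}$. The error of the network and the accuracy of a single unit are

$$E(\mathbf W)=\frac12\sum_{j=1}^J\big(y(\mathbf W,\mathbf x^j)-O^j\big)^2,\qquad A(\mathbf w)=\frac1J\,\#\{j:O^jf(\mathbf w,\mathbf x^j)>0\}.\tag{3}$$

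The unit *stores* the training set if $A(\mathbf w)=1$.

## 3. BP algorithm and the cost of training

The BP iteration is

$$\mathbf W^{k+1}=\mathbf W^k-\eta\,\frac{\partial E}{\partial\mathbf W}(\mathbf W^k).\tag{4}$$

It goes through the examples in order and adds the contribution of each to a vector of accumulators. We retain only this feature of the algorithm.

A *pass of width* $s\ge1$ consists of arbitrary maps $\Phi_1,\dots,\Phi_J$ that update an $s$-bit register:

$$R_0=0,\qquad R_j=\Phi_j(R_{j-1},\mathbf x^j,O^j)\in\{0,1\}^s.\tag{5}$$

Its result is $R_J$. A *training method* has a random seed independent of the data and makes a sequence of passes. It chooses each pass, the time to stop, and its real-valued output as measurable functions of the seed and all earlier results. It has *cost* $K$ if the sum of the widths never exceeds $K$. Computing time and memory between passes are free.

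With $b$-bit words, the usual procedures have the following costs.

- One iteration of (4) costs $(MN+M+1)b$. Momentum, adaptive learning rates and quasi-Newton updates computed from earlier gradients add nothing.
- One epoch of online BP in the fixed order $1,\dots,J$ has the same cost, since the register can hold the weights.
- One evaluation of $E$ costs $b$.

Reading the entire training set costs $NJ$.

## 4. Storage results

The results use the following assumptions.

**(A1)** The examples are independent copies of a pair $(\mathbf x,O)$ in which $(x_2,\dots,x_N)$ is uniform on $\{-1,1\}^{N-1}$. The label $O\in\{-1,1\}$ may depend on $\mathbf x$ in any way.

**(A2)** The label $O$ is a fair sign independent of $\mathbf x$.

**(A3)** The function $g$ is $C_1$-Lipschitz with $|g|\le C_1$, and the returned output weights satisfy $\|\mathbf w_{M+1}\|\le C_2$.

All norms are Euclidean. Write

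$$d(a\|p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p},\qquad I(a)=d(a\|\tfrac12).$$

**Theorem 1.** *Suppose that* (A1) *and* (A2) *hold.*

(i) *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ with the following property. If $J\ge CN$ and $K\le J^2/(C\ln N)$, then the vector $\mathbf w$ returned by any method of cost $K$ satisfies*

$$\mathbb P\big(A(\mathbf w)\ge a\big)\le e^{-(I(a)-\varepsilon)J},\qquad \tfrac12\le a\le1.\tag{6}$$

(ii) *If $N\le J\le\frac18N\log_2N$, then with probability $1-o(1)$ a method of cost $8J^2/\log_2N$ returns a vector with $O^jf(\mathbf w,\mathbf x^j)\ge1/\sqrt2$ for all $j$.*

(iii) *If $J\le N/2$, then with probability $1-o(1)$ a method of cost $O(N\ln^2N)$ stores the training set.*

*Probabilities refer to the data and the seed. The terms $o(1)$ tend to zero as $N\to\infty$, uniformly in $J$.*

Let $K^*(N,J)$ be the least cost of storing the training set with probability at least $1/2$. Taking $a=1$ and $\varepsilon=1/2$ in (6), we obtain an absolute constant $C_0$ such that, for large $N$,

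$$K^*(N,J)=\begin{cases}O(N\ln^2N),&J\le N/2,\\[2pt]\Theta(J^2/\ln N),&C_0N\le J\le\frac18N\log_2N.\end{cases}\tag{7}$$

Thus the cost rises from nearly linear to nearly quadratic while the number of patterns per weight remains bounded.

The next theorem treats networks and arbitrary labels. In it, $\mathbb E$ denotes the average over a fresh example, with the returned weights held fixed.

**Theorem 2.** *Suppose that* (A1) *holds.*

(i) *There are absolute constants $c,C>0$ with the following property. Let $N^{-1/2}\le\varepsilon\le1/2$ and*

$$J\ge C\varepsilon^{-2}N\ln\ln(8/\varepsilon),\qquad K\le c\,\varepsilon^4J^2/\ln N.\tag{8}$$

*Then, for $h\in\{0,1\}$, the vector $\mathbf w$ returned by any method of cost $K$ satisfies*

$$\mathbb P\Big(\Big|\frac1J\sum_{j=1}^J(O^j)^hz(\mathbf w,\mathbf x^j)-\mathbb E\,O^hz(\mathbf w,\mathbf x)\Big|\ge\varepsilon\Big)\le e^{-c\varepsilon^2J}.\tag{9}$$

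(ii) *Suppose that* (A3) *also holds. For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,M,C_1,C_2)$ such that, if $N\ge C$, $J\ge CN$ and $K\le J^2/(C\ln N)$, then the network returned by any method of cost $K$ satisfies*

$$\mathbb P\Big(\Big|\frac{E(\mathbf W)}J-\frac12\mathbb E\big(y(\mathbf W,\mathbf x)-O\big)^2\Big|\ge\varepsilon\Big)\le e^{-J/C}.\tag{10}$$

So, for a fixed tolerance, $O(N)$ examples prevent overfitting by methods of this cost. No bound that is uniform over the weights can give this conclusion, because Theorem 1(ii) provides overfitting weights for up to $\frac18N\log_2N$ examples.

## 5. Consequences for BP and global search

Throughout this section (A1) and (A2) are assumed.

First, consider random restarts for one unit. Fix $\varepsilon$, take $C$ from Theorem 1(i), and let $J\ge CN$. Suppose that each run starts from weights chosen independently of the data, accumulates the $N$ partial derivatives in $b$-bit words, and makes at most $J^2/(CNb\ln N)$ iterations. The loss function and the learning rates are arbitrary. By (6) and a union bound, the probability that one of $R$ runs stores the training set is at most

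$$R\,2^{-J}e^{\varepsilon J}.\tag{11}$$

Success with probability $1/2$ therefore needs at least $2^{J-1}e^{-\varepsilon J}$ runs. For comparison, one uniformly random $\mathbf w\in[0,2]^N$ succeeds with probability $2^{-J}$ without any training. The bound (6) also applies to genetic and swarm algorithms that make at most $J^2/(Cb\ln N)$ evaluations of the error.

Next, consider the network (2) under the conditions of Theorem 2(ii). By (A2), the mean error on a fresh example is at least $1/2$. Hence $E(\mathbf W)\ge(\frac12-\varepsilon)J$ with probability at least $1-e^{-J/C}$. This is nearly the error of the constant output zero. Yet for $g=\tanh$ and $J$ in the range of Theorem 1(ii), with high probability some weights obeying (A3) have error at most $\frac12J\big(1-\tanh(C_2/\sqrt2)\big)^2$.

Finally, $M$ may grow with $N$ if a margin is required. Let $0<\gamma\le1/2$ and $M+1\le\gamma^2N$, and put $\varepsilon=\gamma/\sqrt{M+1}$. Suppose that, for every $j$, the argument of $g$ in (2) multiplied by $O^j$ is at least $\gamma\|\mathbf w_{M+1}\|>0$. Average over $j$ and apply the Cauchy–Schwarz inequality. Then some hidden unit, or the constant unit $\mathbf w=0$, has empirical correlation at least $\varepsilon$ in modulus with the labels. Under (8), this has probability at most $(M+1)e^{-c\varepsilon^2J}$. So, for fixed $\gamma$, methods within the cost bound in (8) attain this margin on only $O(MN\ln\ln(16M))$ patterns.

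## 6. Conclusion

For random Boolean patterns, a product unit can represent order $N\ln N$ labels, while training methods of cost $o(N^2/\ln N)$ store only $O(N)$. From $C_0N$ patterns up to $\frac18N\log_2N$, the least cost has exact order $J^2/\ln N$. Random restarts of much cheaper runs do not help unless there are exponentially many of them.

The results are asymptotic. Our constant $C_0$ is large, and we do not derive the value 3 reported in [7]. The method of Theorem 1(ii) uses exhaustive search, so it remains open whether a superlinear number of patterns can be stored in polynomial time. Longer runs of BP, accumulators of unlimited precision, and online BP with reshuffled examples are not covered.

## Appendix A

Three lemmas come first, followed by the proofs of the theorems.

Put $n=N+1$ and encode an example as

$$\xi=(\sigma_1,\dots,\sigma_N,\tau)\in\{0,1\}^n,\qquad\tau=(1-O)/2.$$

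Let $\mu_0$ be its law. Under (A1),

$$\mu_0(\xi)\le4\cdot2^{-n}.\tag{A.1}$$

For a law $\nu$ on $\{0,1\}^n$, write $\hat\nu(\theta)=\mathbb E_\nu e^{\mathrm i\theta\cdot\xi}$. Let $G_q$ be the group $(2\pi/q)\mathbb Z^n$ modulo $2\pi\mathbb Z^n$.

Let $\mu$ be a law on binary strings of a fixed length, and let $\xi$ lie in its support. Position $i$ is *biased* if the conditional probability that this bit equals 1, given $\xi_1,\dots,\xi_{i-1}$, lies outside $[1/4,3/4]$. This property depends only on the preceding bits. Let $B(\mu,\xi)$ be the number of biased positions. For an integer $D$, call $\mu$ a *$D$-source* if $B(\mu,\xi)\le D$ throughout its support. The law $\mu_0$ is a 2-source.

Given $D$, every law $\mu$ determines a $D$-source $\mu^*$ as follows. Draw the bits successively according to $\mu$ until a $(D+1)$th biased position is met. Use fair coins for that bit and all later ones. The two laws give equal mass to every string in the support of $\mu$ with $B(\mu,\xi)\le D$. Therefore

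$$\mathbb E_\mu\big[\varphi(\xi)\,\mathbf 1\{B(\mu,\xi)\le D\}\big]\le\mathbb E_{\mu^*}\varphi\qquad\text{for all }\varphi\ge0.\tag{A.2}$$

If $\mu$ is already a $D$-source, then $\mu^*=\mu$.

**Lemma 3.** *For every $D$-source $\nu$ on $\{0,1\}^n$ and all integers $q\ge2$ and $r\ge1$,*

$$\sum_{\theta\in G_q}|\hat\nu(\theta)|^{2r}\le q^{2D}\Big(1+\frac{3q}{\sqrt r}\Big)^n.\tag{A.3}$$

**Proof.** Let $Y$ be the sum modulo $q$ of $r$ independent strings with law $\nu$. By Parseval's identity, the left side equals

$$q^n\sum_y\mathbb P(Y=y)^2\le q^n\max_y\mathbb P(Y=y).$$

Reveal the first bits of all $r$ strings, then the second bits, and so on. Call coordinate $i$ *good* if it is biased in at most $r/2$ of the strings. This is known before the coordinate is revealed. There are at most $rD$ biased positions in all, so at least $n-2D$ coordinates are good.

Given the past, the $r$ bits in coordinate $i$ are independent. For $p\in[1/4,3/4]$ and $|t|\le q/2$,

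$$|1-p+pe^{2\pi\mathrm it/q}|^2=1-4p(1-p)\sin^2(\pi t/q)\le e^{-3t^2/q^2}.$$

At a good coordinate, Fourier inversion on $\mathbb Z/q\mathbb Z$ therefore gives

$$\mathbb P(Y_i=y_i\mid\text{past})\le\frac1q\sum_{t\in\mathbb Z}e^{-3rt^2/(4q^2)}\le\frac1q+\frac3{\sqrt r}.$$

Put $\kappa=\min\{1,1/q+3/\sqrt r\}$. Successive conditioning shows that

$$\mathbb E\prod_{i=1}^n\Big(\mathbf 1\{Y_i=y_i\}\,\kappa^{-\mathbf 1\{i\text{ is good}\}}\Big)\le1.$$

Since $1/q\le\kappa\le1$, it follows that $\mathbb P(Y=y)\le\kappa^{n-2D}\le q^{2D}\kappa^n$. This proves (A.3). □

The next lemma replaces a union bound over all weights by a union bound over a short list.

**Lemma 4.** *Assume* (A1). *Let $0<p<1$ and $1/J\le\delta<1$, and put*

$$D=\Big\lceil75\Big(\frac K{\delta^2J}+\frac1\delta\Big)\Big\rceil.\tag{A.4}$$

*Let $\varphi_\theta:\{0,1\}^n\to[0,1]$ be functions indexed by a finite set $\mathcal T$. Suppose that, for every $D$-source $\nu$, the set*

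$$S(\nu)=\{\theta\in\mathcal T:\mathbb E_\nu\varphi_\theta>p\}$$

*has at most $\Lambda$ elements. If a method of cost $K$ returns $\theta\in\mathcal T$, then for $p\le a\le1$,*

$$\mathbb P\Big(\theta\notin S(\mu_0),\ \sum_{j=1}^J\varphi_\theta(\xi^j)\ge(a+2\delta)J\Big)\le2^{-J}+(1+KJ^2\Lambda)\,e^{-Jd(a\|p)}.\tag{A.5}$$

**Proof.** We may condition on the seed and treat the method as deterministic.

*Step 1: records.* Divide the examples into $k$ consecutive blocks of size at most $\delta J$, where $k=\lceil J/\lfloor\delta J\rfloor\rceil\le\min\{3/\delta,J\}$. Call the content of the register at the end of a block a *message*. It is determined by the earlier messages and the data in that block. A *record* is an initial segment of the sequence of messages. Only records of positive probability are considered.

A run has at most $kK$ messages, of total length at most $kK$. Earlier messages determine the length of the next one, so distinct records are distinct binary strings. Hence there are at most $2^{kK+1}$ records.

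Write $X=(\xi^1,\dots,\xi^J)$. The data that produce a record $v$ form a product set

$$\mathcal R_v=\mathcal R_{v,1}\times\dots\times\mathcal R_{v,k},$$

with one factor for each block. Thus the blocks are independent under $P_v=\mathbb P(\,\cdot\mid X\in\mathcal R_v)$. A new message changes only the factor of the block that sends it.

Let $\mu_{v,j}$ be the law of $\xi^j$ under $P_v$, given $\xi^1,\dots,\xi^{j-1}$. If $j$ belongs to block $\beta$, this law depends only on $\mathcal R_{v,\beta}$ and the earlier examples of that block. Call example $j$ *heavy at $v$* if $B(\mu_{v,j},\xi^j)>D$.

*Step 2: few examples are heavy.* Regard $X$ as a string of $nJ$ bits, so that

$$B(P_v,X)=\sum_jB(\mu_{v,j},\xi^j).$$

The quantity $(\sqrt t+\sqrt{1-t})/\sqrt2$ is at most 1 for $t\in[0,1]$. Outside $[1/4,3/4]$ it is at most $(1+\sqrt3)/\sqrt8<2^{-1/25}$. Summing out the bits from last to first gives

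$$\sum_{X:\,P_v(X)>0}\sqrt{P_v(X)\,2^{-nJ}}\;2^{B(P_v,X)/25}\le1.$$

For $X\in\mathcal R_v$ we have $\mathbb P(X)\le P_v(X)$, and (A.1) gives $\mathbb P(X)\le4^J2^{-nJ}$. So $\mathbb P(X)\le2^J\sqrt{P_v(X)2^{-nJ}}$, and

$$\mathbb P\big(X\in\mathcal R_v,\ B(P_v,X)\ge D\delta J\big)\le2^{J-D\delta J/25}.$$

By (A.4), $D\delta J/25\ge kK+3J$. The sum of these probabilities over all records is therefore at most $2^{1-2J}\le2^{-J}$. Outside an event of this probability, at most $\delta J$ examples are heavy at each record of the run.

*Step 3: a fixed candidate.* For a record $v$ and a fixed $\vartheta\in\mathcal T$, put

$$U_{v,j}(\vartheta)=\varphi_\vartheta(\xi^j)\,\mathbf 1\{j\text{ is not heavy at }v\}\,\mathbf 1\{\vartheta\notin S(\mu_{v,j}^*)\}.$$

The last indicator is determined by the earlier examples. By (A.2), the conditional mean of $U_{v,j}(\vartheta)$ under $P_v$, given those examples, is at most $p$. Since $0\le U_{v,j}\le1$, the mean of $\exp(\lambda\sum_jU_{v,j}(\vartheta))$ is at most $(1-p+pe^\lambda)^J$ for $\lambda\ge0$. Optimizing in Markov's inequality yields

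$$P_v\Big(\sum_jU_{v,j}(\vartheta)\ge aJ\Big)\le e^{-Jd(a\|p)}.\tag{A.6}$$

*Step 4: first appearance in a list.* Define the list of block $\beta$ at $v$ by

$$\mathcal L_{v,\beta}=\bigcup_{j\in\beta}S(\mu_{v,j}^*).$$

It has at most $J\Lambda$ elements, and it depends only on $\mathcal R_{v,\beta}$ and the data in block $\beta$. At the empty record every list equals $S(\mu_0)$.

Suppose that the event in (A.5) occurs and the exceptional event of Step 2 does not. There are two cases.

In the first case, $\theta$ belongs to no list at the final record $v$. Then $\sum_jU_{v,j}(\theta)\ge aJ$. The final record determines $\theta$, so by (A.6) this case has probability at most $e^{-Jd(a\|p)}$.

In the second case, the run has consecutive records $v,v'$ such that $\theta$ belongs to no list at $v$ and to some list at $v'$. Let $\beta$ be the block that sends the new message. No other list changes, so $\theta\in\mathcal L_{v',\beta}$. Discarding block $\beta$ and the examples heavy at $v$ removes at most $2\delta J$ terms. Hence

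$$\sum_{j\notin\beta}U_{v,j}(\theta)\ge aJ.\tag{A.7}$$

Now condition on $X\in\mathcal R_v$ for a fixed $v$, which determines $\beta$. The record $v'$ and the list $\mathcal L_{v',\beta}$ are functions of block $\beta$ alone. For each fixed $\vartheta$, the sum $\sum_{j\notin\beta}U_{v,j}(\vartheta)$ is a function of the other blocks alone. By independence and (A.6), the probability that some member of $\mathcal L_{v',\beta}$ satisfies (A.7) is at most $J\Lambda e^{-Jd(a\|p)}$.

Records with the same number of messages describe disjoint events, and a run has at most $kK\le JK$ messages. So the second case has probability at most $KJ^2\Lambda e^{-Jd(a\|p)}$. Adding the three contributions proves (A.5). □

The last lemma is a quantitative form of Kronecker's approximation theorem, proved by the usual Fourier argument.

**Lemma 5.** *Let $N\le J\le\frac18N\log_2N$ and $m=\lceil7J/\log_2N\rceil$. Let $\zeta^1,\dots,\zeta^J$ be independent and uniform on $\{0,1\}^m$. With probability $1-o(1)$, for all real $t_1,\dots,t_J$ there is $\theta\in\mathbb R^m$ such that every $\theta\cdot\zeta^j$ is within $\pi/4$ of $t_j$ modulo $2\pi$.*

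**Proof.** Let $\psi$ be the $2\pi$-periodic function equal to $8\max\{0,1-4|t|/\pi\}$ on $[-\pi,\pi]$. It is a multiple of the autocorrelation of an interval, so its Fourier coefficients $\psi_l$ are nonnegative. Also $\psi_0=1$ and $\sum_l\psi_l=\psi(0)=8$.

Expanding in Fourier series shows that the average of $\prod_j\psi(\theta\cdot\zeta^j-t_j)$ over $\theta\in[0,2\pi]^m$ is at least $1-Z$, where

$$Z=\sum_{\mathbf l\in\mathbb Z^J\setminus\{0\}}\mathbf 1\Big\{\sum_jl_j\zeta^j=0\Big\}\prod_j\psi_{l_j}.$$

If $Z<1$, the product is positive for some $\theta$, as required. It therefore suffices to prove that $\mathbb EZ\to0$.

By Erdős's inequality [9], a uniformly random subset sum of $s\ge1$ nonzero real numbers takes any given value with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le\min\{1/2,s^{-1/2}\}$. Applying this in each of the $m$ coordinates gives

$$\mathbb EZ\le\sum_{s=1}^J\binom Js7^s\min\{1/2,s^{-1/2}\}^m.$$

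Put $s_0=m/(4\log_2N)$, so that $s_0\ge N^{1-o(1)}$. For large $N$ and $s\le s_0$ we have $(7J)^s\le N^{2s}\le2^{m/2}$, so these terms contribute at most $m2^{-m/2}$. The remaining terms contribute at most

$$8^Js_0^{-m/2}\le N^{(3/7-1/2+o(1))m}.$$

Both bounds tend to zero. □

**Proof of Theorem 1.** (i) Fix $\delta\in(0,1/10)$, to be chosen in terms of $\varepsilon$. The vector $\theta=(\pi\mathbf w,\pi)$ satisfies $Of(\mathbf w,\mathbf x)=\cos(\theta\cdot\xi)$.

Let $q$ be the least even integer with $q\ge5\delta^{-3/2}\sqrt n$. Round the first $N$ coordinates of $\theta$, independently and without bias, to adjacent multiples of $2\pi/q$. Call the result $\theta'$ and put $u=\theta-\theta'$. The rounding uses only extra seed. So, modulo $2\pi$, the vector $\theta'$ is the output of a method of cost $K$ with values in $\mathcal T=\{\vartheta\in G_q:\vartheta_n=\pi\}$.

For any fixed $\xi$, the mean of $(u\cdot\xi)^2$ over the rounding is at most $n\pi^2/q^2\le\delta^3/2$. Let $\mathcal Q$ be the event that $|u\cdot\xi^j|>\delta$ for at most $\delta J$ indices. By two applications of Markov's inequality, $\mathcal Q$ has probability at least $1/2$ given the data and $\mathbf w$. Hence

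$$\mathbb P(A(\mathbf w)\ge a)\le2\,\mathbb P(A(\mathbf w)\ge a,\ \mathcal Q).\tag{A.8}$$

Put $\varphi_\vartheta(\xi)=\mathbf 1\{\cos(\vartheta\cdot\xi)\ge-\delta\}$ and $p=\frac12+2\delta$, and take $D$ from (A.4). The arc $\{t:\cos t\ge-\delta\}$ occupies at most a fraction $\frac12+\frac\delta2$ of the circle. Its indicator is therefore bounded above by a real trigonometric polynomial of mean at most $\frac12+\delta$. Let $L$ be the degree of this polynomial, and let $\Gamma$ be the sum of the moduli of its coefficients. Both depend only on $\delta$.

If $\vartheta\in S(\nu)$, then $|\hat\nu(l\vartheta)|>\delta/\Gamma$ for some $1\le l\le L$. Multiplication by $l$ on $G_q$ is at most $l^n$-to-one. Lemma 3 with $r=n$ now shows that every $D$-source satisfies $|S(\nu)|\le\Lambda$, where

$$\Lambda=L^{n+1}(\Gamma/\delta)^{2n}q^{2D}(1+3q/\sqrt n)^n,\qquad\ln\Lambda\le C_\delta\Big(N+\frac{K\ln N}J\Big).\tag{A.9}$$

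Let $a\ge\frac12+5\delta$. We split the event on the right of (A.8) into two parts.

First, suppose that $\theta'\notin S(\mu_0)$. On this part, $\sum_j\varphi_{\theta'}(\xi^j)\ge(a-\delta)J$. By Lemma 4 its probability is at most

$$2^{-J}+(1+KJ^2\Lambda)\exp\big(-Jd(a-3\delta\,\|\,\tfrac12+2\delta)\big).\tag{A.10}$$

Second, suppose that $\theta'\in S(\mu_0)$, which is a nonrandom set of at most $\Lambda$ points. Condition on the inputs and fix a point $\vartheta$ of this set. Put $t_j=\sum_{i\le N}\vartheta_i\sigma_i^j$, and let $s_j$ be a zero of the cosine nearest to $t_j$. For $|t|\le\delta$, the sign of $\cos(t_j+t)$ equals the sign of $-\sin(s_j)(t_j-s_j+t)$.

As $\mathbf u$ ranges over $\mathbb R^N$, consider the sign vectors with entries

$$-\sin(s_j)\operatorname{sgn}(t_j-s_j+\mathbf u\cdot\boldsymbol\sigma^j),\qquad j=1,\dots,J,$$

where $\operatorname{sgn}0=1$. There are at most $(eJ/n)^n$ of them. Indeed, homogeneous half-spaces in $\mathbb R^n$ have VC dimension $n$, so by Sauer's lemma [18] they induce at most that many dichotomies on $J\ge n$ points.

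On this part of the event, the labels agree with one of these vectors, for $\vartheta=\theta'$, in at least $(a-\delta)J$ places. The family of vectors does not depend on the labels. By (A2), Chernoff's bound and a union bound, the probability is at most

$$\Lambda\,(eJ/n)^n\,e^{-JI(a-\delta)}.\tag{A.11}$$

By uniform continuity, we may choose $\delta$ so that $I(\frac12+5\delta)\le\varepsilon$, and so that $d(a-3\delta\,\|\,\frac12+2\delta)$ and $I(a-\delta)$ are both at least $I(a)-\varepsilon/2$ for all $a\in[\frac12+5\delta,1]$. For smaller $a$, (6) is then trivial. For $a$ in this interval, (A.8)–(A.11) and $I(a)\le\ln2$ give

$$\mathbb P(A(\mathbf w)\ge a)\le2\big(2+KJ^2\Lambda+\Lambda(eJ/n)^n\big)\,e^{-(I(a)-\varepsilon/2)J}.$$

If $J\ge CN$ and $K\le J^2/(C\ln N)$ with $C$ large enough, (A.9) shows that the prefactor is at most $e^{\varepsilon J/2}$. This proves (6).

(ii) Take $m$ as in Lemma 5. For large $N$ we have $m\le N-1$. One pass records the inputs $x_2,\dots,x_{m+1}$ and the label of every example, at cost $(m+1)J\le8J^2/\log_2N$. Set all other exponents to zero. Lemma 5 with $t_j=\pi(1-O^j)/2$ shows that suitable exponents exist with probability $1-o(1)$, and the method returns such a choice.

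(iii) Let $H$ be the $J\times(N-1)$ matrix of nonconstant inputs, and let $\mathbf O$ be the vector of labels. For $J=\lfloor N/2\rfloor$, the Bai–Yin theorem [2] states that the extreme singular values of $H/\sqrt N$ tend to $1\pm2^{-1/2}$. By interlacing, for every $J\le N/2$ the eigenvalues of $HH^{\mathrm T}$ lie in $[N/16,4N]$ with probability $1-o(1)$. We work on this event.

Starting from $\mathbf u^0=0$, apply the delta rule

$$\mathbf u^{k+1}=\mathbf u^k+\frac1{4N}\big(H^{\mathrm T}\mathbf r^k+\mathbf e^k\big),\qquad\mathbf r^k=\mathbf O-H\mathbf u^k.$$

Here $\mathbf e^k$ is the error caused by rounding each summand in $H^{\mathrm T}\mathbf r^k$ to a multiple of $N^{-2}$, so $\|\mathbf e^k\|\le1$. Then $\|\mathbf r^{k+1}\|\le\frac{63}{64}\|\mathbf r^k\|+\frac1{2\sqrt N}$, and hence

$$\|\mathbf r^k\|\le(63/64)^k\sqrt J+32/\sqrt N.$$

All partial sums have polynomial size, so each step is a pass of width $O(N\ln N)$. For large $N$, after $O(\ln N)$ steps we have $\|\mathbf r^k\|<1$. Thus $\mathbf u=\mathbf u^k$ satisfies $O^j(H\mathbf u)_j>0$ for all $j$.

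Since $\sigma_1=1$ and $x_i=1-2\sigma_i$, we can choose $\mathbf w$ so that

$$\pi\mathbf w\cdot\boldsymbol\sigma=-\frac\pi2+\lambda\,\mathbf u\cdot(x_2,\dots,x_N),\qquad\lambda=\Big(\sum_i|u_i|\Big)^{-1}.$$

Then $f(\mathbf w,\mathbf x^j)=\sin(\lambda(H\mathbf u)_j)$ has the sign of $O^j$ for every $j$. □

**Proof of Theorem 2.** (i) For $\theta\in\mathbb R^n$ put

$$\Delta(\theta)=\frac1J\sum_je^{\mathrm i\theta\cdot\xi^j}-\hat\mu_0(\theta).$$

The difference in (9) is $\Delta(\theta)$ for $\theta=(\pi\mathbf w,\pi h)$. Let $q=\lceil2\sqrt n\rceil$.

We first reduce to outputs in $G_q$. Suppose that $t$ lies between consecutive multiples $t_0<t_1$ of $2\pi/q$. Then

$$e^{\pm\mathrm it/2}=\alpha_0e^{\pm\mathrm it_0/2}+\alpha_1e^{\pm\mathrm it_1/2},\qquad\alpha_0=\frac{\sin\frac{t_1-t}2}{\sin(\pi/q)},\quad\alpha_1=\frac{\sin\frac{t-t_0}2}{\sin(\pi/q)},$$

and $\alpha_0+\alpha_1\le1/\cos(\pi/(2q))$. So, as a function of $s\in\{0,1\}$, $e^{\mathrm its}$ is a combination of $e^{\mathrm it_0s}$ and $e^{\mathrm it_1s}$ with coefficients of moduli $\alpha_0$ and $\alpha_1$. Multiplying over the coordinates gives

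$$\Delta(\theta)=\sum_{\vartheta\in G_q}c_\vartheta\Delta(\vartheta),\qquad\sum_\vartheta|c_\vartheta|\le\Big(1-\frac{\pi^2}{32n}\Big)^{-n}<2,$$

where the coefficients depend only on $\theta$.

Use extra seed to draw $\theta'\in G_q$ with probabilities proportional to $|c_\vartheta|$. If $|\Delta(\theta)|\ge\varepsilon$, the conditional mean of $|\Delta(\theta')|$ is at least $\varepsilon/2$. Since $|\Delta|\le2$, we obtain

$$\mathbb P(|\Delta(\theta)|\ge\varepsilon)\le\frac8\varepsilon\,\mathbb P(|\Delta(\theta')|\ge\varepsilon/4).\tag{A.12}$$

Put $\delta=\varepsilon/60$ and $r=\lceil n/\ln(1/\delta)\rceil$, and take $D$ from (A.4). By Lemma 3, for every $D$-source $\nu$ the set $V(\nu)=\{\vartheta\in G_q:|\hat\nu(\vartheta)|>2\delta\}$ has at most

$$\Lambda=\delta^{-2r}q^{2D}(1+3q/\sqrt r)^n$$

elements. Since $\varepsilon\ge N^{-1/2}$, there is an absolute constant $C'$ such that

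$$\ln\Lambda\le C'\Big(N\ln\ln(8/\varepsilon)+\frac{K\ln N}{\varepsilon^2J}\Big).\tag{A.13}$$

If $|\Delta(\theta')|\ge\varepsilon/4$, then $\operatorname{Re}(\omega\Delta(\theta'))\ge10\delta$ for some $\omega\in\{\pm1,\pm\mathrm i\}$. Fix $\omega$. By Hoeffding's inequality and a union bound, this occurs with $\theta'\in V(\mu_0)$ with probability at most $\Lambda e^{-2\delta^2J}$.

For the remaining case, take

$$\varphi_\vartheta(\xi)=\tfrac12\big(1+\operatorname{Re}(\omega e^{\mathrm i\vartheta\cdot\xi})\big),\qquad p=\tfrac12+\delta,\qquad a=\tfrac12+2\delta.$$

Then $S(\nu)\subset V(\nu)$. If $\theta'\notin V(\mu_0)$ and $\operatorname{Re}(\omega\Delta(\theta'))\ge10\delta$, we have

$$\sum_j\varphi_{\theta'}(\xi^j)\ge(\tfrac12+4\delta)J=(a+2\delta)J.$$

Lemma 4 applies, and $d(a\|p)\ge2\delta^2$ by Pinsker's inequality. Together with (A.12), this gives

$$\mathbb P(|\Delta(\theta)|\ge\varepsilon)\le\frac{32}\varepsilon\Big(2^{-J}+(1+\Lambda+KJ^2\Lambda)\,e^{-2\delta^2J}\Big).$$

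For suitable absolute constants in (8), (A.13) yields $\ln\Lambda\le\delta^2J/2$. Moreover $\varepsilon^2J\ge CN\ge C\varepsilon^{-2}$, so $1/\varepsilon$, $J$ and $K$ are bounded by fixed powers of $\varepsilon^2J$. For $C$ large enough, the last display is therefore at most $e^{-\delta^2J}$. This proves (9).

(ii) For fixed output weights and a fixed label, consider the periodic function

$$(t_1,\dots,t_M)\mapsto\frac12\Big(g\Big(\sum_mw_{M+1,m}\cos t_m-w_{M+1,0}\Big)-O\Big)^2.$$

By (A3), it is bounded by $\Gamma=(C_1+1)^2/2$, and its Lipschitz constant is bounded in terms of $M,C_1,C_2$. Its Fejér mean of degree $L$ in each variable therefore approximates it uniformly within $\varepsilon/4$, for some $L=L(\varepsilon,M,C_1,C_2)$. The coefficients of this mean have modulus at most $\Gamma$.

Substitute $t_m=\pi\mathbf w_m\cdot\boldsymbol\sigma$ and use $\mathbf 1\{O=\pm1\}=(1\pm O)/2$. The error on one example is then within $\varepsilon/4$ of a combination of the $2(2L+1)^M$ functions

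$$O^hz\Big(\sum_ml_m\mathbf w_m,\ \mathbf x\Big),\qquad h\in\{0,1\},\quad l_m\in\{-L,\dots,L\},$$

with coefficients of modulus at most $\Gamma$. Each vector $\sum_ml_m\mathbf w_m$ is itself returned by a method of cost $K$.

Apply (i) to each of these functions with tolerance $\min\{1/2,\ \varepsilon/(4\Gamma(2L+1)^M)\}$. If no deviation reaches this tolerance, the difference in (10) is less than $\varepsilon$. A union bound gives (10) for $C$ large enough. □

## References

[1] E. Abbe, C. Sandon, Poly-time universality and limitations of deep learning, arXiv:2001.02992, 2020.

[2] Z.D. Bai, Y.Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab. 21 (1993) 1275–1294.

[3] M. Benedetti, A. Bogdanov, E.M. Malatesta, M. Mézard, G. Perrupato, A. Rosen, N.I. Schwartzbach, R. Zecchina, Overlap gap and computational thresholds in the square wave perceptron, arXiv:2506.05197, 2025.

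[4] M.-C. Chang, A polynomial bound in Freiman's theorem, Duke Math. J. 113 (2002) 399–419.

[5] T. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. 14 (1965) 326–334.

[6] Y. Dagan, G. Kur, O. Shamir, Space lower bounds for linear prediction in the streaming model, arXiv:1902.03498, 2019.

[7] R. Durbin, D. Rumelhart, Product units: a computationally powerful and biologically plausible extension to backpropagation networks, Neural Comput. 1 (1989) 133–142.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth, Generalization in adaptive data analysis and holdout reuse, Adv. Neural Inform. Process. Syst. 28 (2015).

[9] P. Erdős, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51 (1945) 898–902.

[10] D. Gamarnik, E.C. Kızıldağ, W. Perkins, C. Xu, Algorithms and barriers in the symmetric binary perceptron model, in: Proceedings of FOCS, 2022.

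[11] S. Gong, B. Huang, S. Li, M. Sellke, Stable algorithms cannot reliably find isolated perceptron solutions, arXiv:2604.00328, 2026.

[12] M. Göös, T. Gur, S. Jain, J. Li, Quantum communication advantage in TFNP, arXiv:2411.03296, 2024.

[13] R. Impagliazzo, C. Moore, A. Russell, An entropic proof of Chang's inequality, arXiv:1205.0263, 2012.

[14] A. Ismail, A.P. Engelbrecht, Global optimization algorithms for training product unit neural networks, in: Proceedings of IJCNN, vol. 1, 2000, pp. 132–137.

[15] D.J. Janson, J.F. Frenzel, Training product unit neural networks with genetic algorithms, IEEE Expert 8 (1993) 26–33.

[16] L.R. Leerink, C.L. Giles, B.G. Horne, M.A. Jabri, Learning with product units, Adv. Neural Inform. Process. Syst. 7 (1995) 537–544.

[17] R. Raz, Fast learning requires good memory: a time-space lower bound for parity learning, in: Proceedings of FOCS, 2016.

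[18] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145–147.

[19] M. Schmitt, On the complexity of computing and learning with multiplicative neural networks, Neural Comput. 14 (2002) 241–301.

[20] C. Zhang, W. Wu, X.H. Chen, Y. Xiong, Convergence of BP algorithm for product unit neural networks with exponential weights, Neurocomputing (2008), doi:10.1016/j.neucom.2007.12.004.
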